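# A Short Proof of the MISE Expansion for the Smoothed Local Linear Distribution Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen (2004) expands the mean integrated squared error (MISE) of the smoothed local linear estimator of a conditional distribution function, with a remainder of order $n^{-6/5}$. We give a short proof. Conditioning on the regressors reduces the calculation to the Taylor expansion of a single function, an exact variance identity, and the symmetry of the kernel. The result is for the unconditional MISE and keeps the original truncated weights, bandwidths, kernel moments and remainder. We take the regressor kernel to be bounded and nonnegative and the design density to be positive at the point of estimation. We also add two integrability assumptions, and show that the expansion can fail if either is omitted. For the pointwise expansion, both can be replaced by boundedness of the design density.

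## 1 Introduction

This note concerns the accuracy of kernel estimates of a conditional distribution function (CDF). Hall, Wolff and Yao (1999) study estimators which regress an indicator on the conditioning variable. Yu and Jones (1998) apply local linear regression to a smoothed indicator, and Xie (2021) gives uniform convergence results for that estimator. Hansen (2004) sets the negative local linear weights to zero. His Theorem 1 expands the MISE far enough to display the gain from smoothing.

The only derivation of this expansion that we know is Hansen's. It rests on seven moment expansions for the weights and their products with the responses. It then treats three steps formally: passing expectations through ratios, neglecting the truncation of the weights, and integrating pointwise remainders over the real line. These steps need care. Untruncated local linear estimators can have infinite variance (Seifert and Gasser, 1996), and smoothness alone does not make the MISE finite.

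Our proof needs no joint moments of weights and responses. Given the regressors, the least-squares normal equation removes the linear part of the bias exactly, so there are no terms in the derivative of the design density to compute and cancel. The gain from smoothing also comes from an exact identity. Apart from the leading terms, everything left is odd in the regressor or of remainder order. One short lemma controls the random denominators and the truncation.

The ingredients have precedents. Conditioning and the normal equation are standard in local linear theory (Fan, 1992), and Fan (1993) measures remainders in mean to obtain unconditional risks. Our variance identity is equivalent, by Parseval's formula, to a known formula for unconditional distribution estimates; see Abdous (1993) and Chacón, Monfort and Tenreiro (2013). Truncating summands before applying an exponential inequality is the device of Fuk and Nagaev (1971).

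Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of a real pair $(Y,X)$. Write $g$ for the density of $X$, and $F(y\mid x)$ and $f(y\mid x)$ for the conditional CDF and density. A superscript $(s)$ denotes $s$ derivatives in $x$, and $f'=\partial f/\partial y$.

The kernels $w$ and $k$ are symmetric, with integral one, variance one and finite absolute sixth moment. Throughout, $w$ is bounded and nonnegative, and $x$ is a fixed point with $g(x)>0$. These conventions are tacit in Hansen (2004). Put $R=\int w^2$, $K(s)=\int_{-\infty}^s k$, and

$$\psi=2\int sK(s)k(s)\,ds=\int K(s)(1-K(s))\,ds, \tag{1}$$

where the second equality is integration by parts.

We define the estimator in Section 2, state the results in Section 3, and give counterexamples in Section 4. Section 5 is a brief conclusion, and the Appendix contains the proofs.

## 2 The Smoothed Estimator

For a bandwidth $b>0$, let $w_i=b^{-1}w((X_i-x)/b)$ and

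$$\beta=\frac{\sum_i w_i(X_i-x)}{\sum_i w_i(X_i-x)^2},\qquad w_i^*=w_i\,\bigl(1-\beta(X_i-x)\bigr)_+,\qquad p_i=\frac{w_i^*}{\sum_j w_j^*}. \tag{2}$$

These are Hansen's weights, with $\beta$ equal to his $-\hat\beta$. If a denominator vanishes, set $p_i=1/n$. The smoothed local linear estimator is

$$\tilde F_{h,b}(y\mid x)=\sum_{i=1}^n p_iK_h(y-Y_i), \tag{3}$$

where $K_h(s)=K(s/h)$. The unsmoothed case $h=0$ is included, with $K_0(s)=1(s\ge0)$.

## 3 Mean Integrated Squared Error

To integrate over the whole line we use two assumptions.

**Assumption 1** *For some $\delta>0$, uniformly over $|t-x|\le\delta$, the partial derivatives of $F(y\mid t)$ of total orders one to four are bounded in $L^2(dy)$, and those of orders one and two are bounded in $L^1(dy)$.*

**Assumption 2** *$E|Y|<\infty$, and $\mu(t)g(t)$ is bounded, where $\mu(t)=1+E(|Y|\mid X=t)$.*

The first makes the Taylor remainders integrable. The second is a first-moment version of a familiar condition in kernel regression (e.g. Hansen, 2008). Both hold in the simulation designs of Hansen (2004), where $X$ is normal and $Y-X$ is an independent normal mixture.

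**Theorem 1** *Let $F$ and $g$ be four times continuously differentiable, and let Assumptions 1 and 2 hold. If $b=cn^{-1/5}$ with $c>0$, and $0\le h=O(b)$, then*

$$\int E\bigl(\tilde F_{h,b}(y\mid x)-F(y\mid x)\bigr)^2dy=\frac{R\,(V-h\psi)}{g(x)nb}+\frac{b^4V_1}{4}-\frac{h^2b^2V_2}{2}+\frac{h^4V_3}{4}+O(n^{-6/5}), \tag{4}$$

*where, with all functions evaluated at $(y\mid x)$,*

$$V=\int F(1-F)\,dy,\quad V_1=\int (F^{(2)})^2dy,\quad V_2=\int ff^{(2)}dy,\quad V_3=\int (f')^2dy.$$

This is the conclusion of Hansen's Theorem 1. His statement omits Assumptions 1 and 2, and Section 4 shows that it is false if read without any such conditions. The same proof gives the pointwise expansion with no condition on the tails of $Y$.

**Theorem 2** *In Theorem 1, replace Assumptions 1 and 2 by boundedness of $g$. Then, uniformly for $y$ in bounded sets,*

$$E\bigl(\tilde F_{h,b}(y\mid x)-F(y\mid x)\bigr)^2=\frac{R\,\bigl(F(1-F)-h\psi f\bigr)}{g(x)nb}+\frac{\bigl(b^2F^{(2)}+h^2f'\bigr)^2}{4}+O(n^{-6/5}). \tag{5}$$

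The starting point is as follows. Let $\|\cdot\|$ be the norm of $L^2(dy)$, and define the bias and integrated variance of one observation:

$$m(t)=E\bigl(K_h(\cdot-Y)\mid X=t\bigr)-F(\cdot\mid x),\qquad v(t)=\int \operatorname{Var}\bigl(K_h(y-Y)\mid X=t\bigr)\,dy.$$

The $p_i$ depend only on the regressors and sum to one. Conditional independence therefore gives

$$E\bigl(\|\tilde F_{h,b}(\cdot\mid x)-F(\cdot\mid x)\|^2\mid X_1,\dots,X_n\bigr)=\Bigl\|\sum_i p_i\,m(X_i)\Bigr\|^2+\sum_i p_i^2\,v(X_i). \tag{6}$$

The Appendix evaluates these two terms.

## 4 Role of the Assumptions

In both examples below, $X$ is standard normal, $x=0$, the kernels are normal, and $h=b$. The functions $F$ and $g$ are infinitely differentiable, and $V,V_1,V_2,V_3$ are finite. The examples are not used in the proofs.

### 4.1 Omitting Assumption 2

Let $F(\cdot\mid t)$ be a mixture of the standard normal and Cauchy distributions. Let the Cauchy weight be a smooth function of $t$, equal to zero on $[-1,1]$ and one on $[2,3]$. Assumption 1 holds.

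For $t\in[2,3]$, the Cauchy tails give $v(t)=\infty$, by the first equality in (9) below. With positive probability every $X_i$ lies in $[2,3]$. By (6), the MISE is infinite for every $n$.

### 4.2 Omitting Assumption 1

Let $Y$ be independent of $X$, with density $f$ proportional to $e^{-y^2/2}(2+\sin e^{y^2/3})$. Assumption 2 holds, $V_1=V_2=0$, and $f'\in L^1\cap L^2$, but $f''\notin L^2$.

Here $m$ does not depend on $t$ and is $O(h^2)$ in both norms. The variance calculation in the Appendix therefore still applies, and the MISE is

$$\|m\|^2+\frac{R(V-h\psi)}{g(0)nb}+O(b^6).$$

Let $\chi$ be the characteristic function of $Y$, and put $z=h^2\omega^2/2$. By Plancherel's formula,

$$\frac{h^4V_3/4-\|m\|^2}{h^6}=\frac1{2\pi}\int|\chi(\omega)|^2\,\frac{z^2-(1-e^{-z})^2}{h^6\omega^2}\,d\omega .$$

The integrand is nonnegative and tends to $\omega^4|\chi(\omega)|^2/8$, which is not integrable. By Fatou's lemma the ratio diverges, so (4) fails.

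## 5 Conclusion

Under Assumptions 1 and 2, Hansen's expansion holds for the unconditional MISE of the truncated estimator, with the remainder he states. The kernels need not be smooth or compactly supported. Neither assumption can simply be deleted, although we do not claim that they are the weakest possible. Like the original theorem, ours concerns nonrandom bandwidths.

## 6 Appendix: Proofs of Theorems 1 and 2

Take $x=0$, and write $g_0=g(0)$ and $r=r(t)=b+|t|$. When their arguments are omitted, $F$ and its derivatives are evaluated at $(\cdot\mid0)$. We take $n$ large, and note that $(nb)^{-1}=c^{-5}b^4$ and $b^6=c^6n^{-6/5}$.

The constants in $O(\cdot)$ are nonrandom and do not depend on $n$ or $t$. For functions of $y$, bounds refer to $\|\cdot\|$ unless we say otherwise. For $q=1,2$, we write $O_q(\varepsilon)$ for a random term $Z$ with $(E\|Z\|^q)^{1/q}=O(\varepsilon)$, using the absolute value when $Z$ is real.

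For a function $\ell(t)$, put $S[\ell]=n^{-1}\sum_i w_i\ell(X_i)$. Then

$$\beta=\frac{S[t]}{S[t^2]},\qquad p_i=\frac{w_i\,a(X_i)}{nD},\qquad\text{where } a(t)=(1-\beta t)_+ \text{ and } D=S[a].$$

The first lemma describes one observation, the second evaluates averages, and the third bounds $\beta$ and $1/D$.

**Lemma 1** *For all $t$, $\|m(t)\|^2+v(t)=O(\mu(t))$. For $|t|\le\delta$ and a constant $\gamma$,*

$$m(t)=tF^{(1)}+\tfrac12\bigl(t^2F^{(2)}+h^2f'\bigr)+\tfrac16t^3F^{(3)}+\tfrac12h^2t\,\partial_xf'+O(r^4), \tag{7}$$

$$v(t)=V-h\psi+\gamma t+O(r^2). \tag{8}$$

**Proof.** We have $\|m(t)\|^2+v(t)=E(\|K_h(\cdot-Y)-F\|^2\mid X=t)$. The successive squared distances between $K_h(\cdot-Y)$, $1(\cdot\ge Y)$, $1(\cdot\ge0)$ and $F$ are $O(h)$, $|Y|$, and at most $\mu(0)<\infty$. This gives the first claim.

By Fubini's theorem,

$$G(y):=E\bigl(K_h(y-Y)\mid X=t\bigr)=\int k(s)F(y-hs\mid t)\,ds.$$

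Expand $F(y-hs\mid t)$ about $(y,0)$ to third order, with integral remainder. By Assumption 1, Minkowski's inequality and translation invariance of the norm, the remainder is $O((|t|+h|s|)^4)$. Integration against $k$ removes the odd powers of $s$ and gives (7). Stopping at first order gives $m(t)=tF^{(1)}+O(r^2)$ in $L^1(dy)$ as well.

Any bounded variable $Z$ satisfies $\operatorname{Var}Z=EZ(1-EZ)-E[Z(1-Z)]$. Apply this conditionally to $Z=K_h(y-Y)$ and integrate over $y$. Using (1) and $G=F+m(t)$, we obtain the exact identity

$$v(t)=\int G(1-G)\,dy-h\psi=V-h\psi+\int(1-2F)\,m(t)\,dy-\|m(t)\|^2. \tag{9}$$

This gives (8) with $\gamma=\int(1-2F)F^{(1)}dy$. ∎

**Lemma 2** *Let $\ell$ be a nonrandom real function, which may depend on $n$. If $\ell^2g=O(r^{2j})$ with $0\le j\le3$, then*

$$S[\ell]=\int w(u)\ell(bu)g(bu)\,du+O_2(b^{j+2}). \tag{10}$$

*If $j\in\{0,2\}$, and $\ell$ is either even and $O(r^j)$ or odd and $O(r^{j+1})$, then*

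$$S[\ell]=g_0\int w(u)\ell(bu)\,du+O_2(b^{j+2}). \tag{11}$$

**Proof.** The integral in (10) is the mean of $S[\ell]$. Since $r(bu)=b(1+|u|)$ and $w$ is bounded with a finite sixth moment, the variance is at most

$$(nb)^{-1}\int w(u)^2\ell(bu)^2g(bu)\,du=O(b^{2j+4}).$$

For (11), symmetry lets us replace $g(bu)$ in (10) by its even part when $\ell$ is even, and by its odd part when $\ell$ is odd. Because $g$ is bounded and twice continuously differentiable, these parts are $g_0+O(b^2u^2)$ and $O(b|u|)$ for all $u$. ∎

**Lemma 3** *There are a constant $M$ and events $A=A_n$, determined by the regressors, such that $|\beta|\le M$ and $D\ge1/M$ on $A$, and*

$$E\Bigl(1_{A^c}\sum_i\mu(X_i)\Bigr)=O(b^6).$$

**Proof.** Let $U_i=X_i/b$, and call the index $i$ *large* if $|U_iw(U_i)|>\sqrt n$. Put

$$\xi_i=U_iw(U_i)\,1(i\text{ is not large}),\qquad \eta_i=w(U_i)\min(U_i^2,1).$$

Both are bounded by $\sqrt n$ and have variance $O(b)$. Since $\xi_i$ is odd in $U_i$, $E\xi_i=O(b^2)$. By dominated convergence, $E\eta_i/b$ has a limit $2\kappa>0$.

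Let $A$ be the event that no index is large and that $\sum\xi_i$ and $\sum\eta_i$ are within $nb^2$ of their means. On $A$,

$$S[t]=n^{-1}\sum\xi_i=O(b^2),\qquad \min\bigl(S[1],\,b^{-2}S[t^2]\bigr)\ge(nb)^{-1}\sum\eta_i\ge\kappa .$$

Hence $\beta=O(1)$ and $D\ge S[1]-\beta S[t]\ge\kappa/2$.

The first observation contributes at most $2\sqrt n\le nb^2/2$ to each centered sum. So if $A$ fails, either index 1 is large, or the following event $A'$ occurs: some $i\ge2$ is large, or one of the two centered sums over $i\ge2$ exceeds $nb^2/2$ in absolute value. By Markov's inequality,

$$P(1\text{ is large})\le E\bigl(\mu(X_1)1(1\text{ is large})\bigr)\le \frac b{n^3}\int u^6w(u)^6\mu(bu)g(bu)\,du=O(bn^{-3}).$$

Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2) states that a sum of independent centered variables, bounded by $L$ and with total variance $\sigma^2$, exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2\sigma^2+2Lz/3))$. For $L=2\sqrt n$, $\sigma^2=O(nb)$ and $z=nb^2/2$, this is at most $2\exp(-n^{1/10}/C)$ for a constant $C$. Thus $P(A')=O(bn^{-2})$.

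Since $A'$ is independent of $X_1$ and $E\mu(X_1)<\infty$, we get $E(\mu(X_1)1_{A^c})=O(bn^{-2})$. Summing over the $n$ exchangeable indices gives $O(b/n)=O(b^6)$. ∎

**Proof of Theorem 1:** By convexity and Lemma 1, the right side of (6) is $O(\sum_i\mu(X_i))$. By Lemma 3, $A^c$ therefore contributes $O(b^6)$ to the MISE, and $P(A^c)=O(b^6)$. From now on we work on $A$, so every relation is understood to be multiplied by $1_A$.

Decrease $\delta$ so that $M\delta\le1$, and put

$$B=\tfrac12\bigl(b^2F^{(2)}+h^2f'\bigr),\qquad \rho(t)=\min(r^3,r^4)\,\mu(t)^{1/2}.$$

For all $t$ we have

$$a=1-\beta t+O(r^2), \tag{12}$$

$$a^2v=V-h\psi+\alpha_0t+O(r^2\mu), \tag{13}$$

$$a\,(m-B)=(1-\beta t)\,tF^{(1)}+\tfrac12(t^2-b^2)F^{(2)}+\alpha_1b^2t+\alpha_2t^3+O(\rho). \tag{14}$$

The coefficients $\alpha_0\in\mathbb R$ and $\alpha_1,\alpha_2\in L^2(dy)$ involve $\beta$, but they are $O(1)$ and do not depend on $t$. Indeed, for $|t|\le\delta$ there is no truncation, so $a=1-\beta t$ and we simply multiply out (7) and (8). For $|t|>\delta$, the bounds $r>\delta$, $a=O(r)$ and $\|m\|^2+v=O(\mu)$ show that every term is itself of the order of the stated remainder.

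We now apply $S$ to these three expansions, after multiplying (13) by the bounded function $w(t/b)$. For the remainders, $S[r^2\mu]=O_1(b^2)$ by taking its mean, and $S[\rho]=O_2(b^4)$ by (10) with $j=3$.

*Bias.* The first term of (14) averages to exactly zero, by the definition of $\beta$. The functions $t^2-b^2$, $b^2t$ and $t^3$ average to $O_2(b^4)$, by (11) with $j=2$, since in each case the integral vanishes. As $D\ge1/M$,

$$\sum_ip_i\,m(X_i)-B=\frac{S[a(m-B)]}{D}=O_2(b^4).$$

Since $B=O(b^2)$, the first term of (6) is $\|B\|^2+O_1(b^6)$.

*Variance.* Equations (12), (13) and (11) with $j=0$ give

$$D=g_0+O_1(b^2),\qquad T:=S\bigl[w(t/b)\,a^2v\bigr]=g_0R\,(V-h\psi)+O_1(b^2).$$

As $D\ge1/M$, the factor $D^{-2}$ is bounded and equals $g_0^{-2}+O_1(b^2)$. So the second term of (6) is

$$\frac{T}{nbD^2}=\frac{R\,(V-h\psi)}{g_0nb}+O_1(b^6).$$

Taking expectations, the MISE is $R(V-h\psi)/(g_0nb)+\|B\|^2+O(b^6)$. Finally, $\int F^{(2)}f'\,dy=-V_2$ by integration by parts, which is valid because $F^{(2)}$, $f$ and their $y$-derivatives lie in $L^2$. Thus

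$$\|B\|^2=\frac{b^4V_1}4-\frac{h^2b^2V_2}2+\frac{h^4V_3}4,$$

and (4) follows. ∎

**Proof of Theorem 2:** Replace $\|\cdot\|$ by the absolute value at $y$, $v$ by the conditional variance at $y$, and $\mu$ by 1. Lemmas 2 and 3 are unchanged, and $m$ and $v$ are bounded.

The Taylor remainder of $F(y-hs\mid t)$ after order $j\le3$ is $O((|t|+h|s|)^{j+1})$, uniformly for bounded $y$. This follows from smoothness when $|t|+h|s|\le1$, and from $0\le F\le1$ otherwise. Hence (7) holds, and

$$E\bigl(K_h(y-Y)^2\mid X=t\bigr)=\int2K(s)k(s)F(y-hs\mid t)\,ds=F+tF^{(1)}-h\psi f+O(r^2).$$

Subtracting $(F+m(t))^2$ gives (8), with $F(1-F)-h\psi f$ in place of $V-h\psi$. The proof of Theorem 1, without its final integration by parts, now gives (5). ∎
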